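\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem*{thm}{Theorem}
\newtheorem*{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title[]{Clustering with t-SNE, briefly.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The visualization method t-SNE begins with an `early exaggeration' phase, in which attraction between similar points is amplified. Linderman \& Steinerberger proved that clusters shrink exponentially during this phase. We give a short, self-contained proof of their theorem. Attraction inside a cluster is an averaging step, repulsion is a Lipschitz map, and Jensen's inequality bounds the Lipschitz constant. The embedding does not have to be confined to a box. As a consequence, the argument applies to a single cluster even when the step size is too large for all the others.
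\end{abstract}

\maketitle

\section{Introduction and main result}

\subsection{Introduction.} The t-SNE algorithm of van der Maaten \& Hinton \cite{MH} represents high-dimensional data by points in the plane, which it moves by gradient descent. Each point is attracted by the points similar to it and repelled by all points. During the first iterations, the attraction is multiplied by a factor $\alpha>1$. Linderman \& Steinerberger \cite{LS} showed that if the product of $\alpha$ and the step size $h$ is a suitable multiple of the number of points $n$, then an embedded cluster shrinks exponentially, down to a scale determined by $h/n$ and by its affinity to the remaining data. This note gives a simpler proof.

\subsection{Earlier proofs.} The argument in \cite{LS} has four parts. The first is a stability lemma for convex hulls under an auxiliary dynamical system. The second is a contraction lemma, proved by projecting onto a line, bisecting the image and estimating the pull of the more populated half. The third keeps all $n$ points in a small box for a certain time, and the fourth compares that time with the time needed for contraction.

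Arora, Hu \& Kothari \cite[Lemma 3.5]{AHK} work out this argument in detail on the way to proving that clusters also remain separated, and it is used again in \cite{Li}. Since the box has to hold every point, they impose the step size condition and the error bound on all clusters simultaneously. Cai \& Ma \cite{CM} prove, under different hypotheses, that early exaggeration is asymptotically a power iteration. We know of no earlier proof of the theorem that is simpler than the original one.

\subsection{Summary of the argument.} We use three observations.
\begin{enumerate}
\item \textit{Attraction has a common part.} After one step, the position of each point in the cluster contains the same multiple of the old centroid. This term cancels in differences.
\item \textit{Repulsion is Lipschitz.} All points are pushed by the same vector field. Its effect on the diameter is therefore proportional to the diameter.
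\item \textit{Forces are bounded.} The average point moves at bounded speed, so the Lipschitz constant of this field grows at most quadratically in time. The exponential decay of the diameter absorbs this growth.
\end{enumerate}

The first observation is classical. It is Doeblin's argument for Markov chains, or a special case of Dobrushin's ergodicity coefficient \cite{D,Sen}, and it is a standard tool in consensus dynamics \cite{MT}. Among related uses of such ideas, Lu \& Calder \cite{LC} weigh attraction against repulsion to estimate the total diameter in a swarming variant of t-SNE. Weinkove \cite{W} proves growth bounds for the t-SNE gradient flow, and compares the forces on two points by the mean value theorem, with constants depending on the data. Our contribution is the combination of (2) and (3), which removes both the box and the comparison of time scales.

\subsection{Organization.} The theorem is stated in \S\ref{sec:main}. Two short lemmas are proved in \S\ref{sec:ingredients}, and the proof is completed in \S\ref{sec:proof}. The proof does not use \S\ref{sec:complements}, which contains a variant with small constants and examples explaining the form of the statement.

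\section{t-SNE: Notation and the Main Result}\label{sec:main}

\subsection{t-SNE} We are given affinities $p_{ij}\geq 0$ for $1\leq i,j\leq n$, with $p_{ii}=0$ and total mass $S=\sum_{i,j}p_{ij}$. They are otherwise arbitrary. We call them \emph{standard} if, as in the actual algorithm,
$$p_{ij}=\frac{p_{i|j}+p_{j|i}}{2n},\qquad \mbox{where}\quad p_{j|i}\geq 0\quad\mbox{and}\quad \sum_{j}p_{j|i}=1.$$
For points $y_1,\dots,y_n\in\mathbb{R}^2$ we write
$$w_{ij}=\frac{1}{1+\|y_i-y_j\|^2},\qquad Z=\sum_{i\neq j}w_{ij},\qquad q_{ij}=\frac{w_{ij}}{Z}.$$
Early exaggeration with parameters $\alpha\geq 1$ and $h>0$ is the iteration
\begin{equation}\label{eq:step}
y_i(t+1)=y_i+h\sum_{j\neq i}(\alpha p_{ij}-q_{ij})\,w_{ij}\,(y_j-y_i).
\end{equation}
Quantities without a time argument are always evaluated at time $t$. Since $2r\leq 1+r^2$, every configuration satisfies
\begin{equation}\label{eq:half}
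w_{ij}\|y_j-y_i\|\leq \frac12.
\end{equation}

\subsection{Main result} Fix a cluster $C\subseteq\{1,\dots,n\}$ with $m\geq 2$ elements. Its diameter and its affinity to the remaining data are
$$D(t)=\diam\{y_i(t):i\in C\}\qquad\mbox{and}\qquad \lambda=\max_{i\in C}\sum_{j\notin C}p_{ij}.$$
We make the three assumptions of \cite{LS}, imposing the first two only on $C$.

\medskip
\textit{1. $C$ is a cluster.} For distinct $i,j\in C$,
$$p_{ij}\geq\frac{1}{10nm}.$$

\textit{2. Parameter choice.} For each $i\in C$,
$$\frac{1}{100}\leq \alpha h\sum_{j\in C}p_{ij}\leq\frac{9}{10}.$$

\textit{3. Localized initialization.} All $n$ points start in $[-0.01,0.01]^2$.

\begin{thm}
Under these assumptions,
$$D(t+1)\leq\left(1-\frac{\alpha h}{200n}\right)D(t)$$
at every step until the first time that
$$D(t)\leq c\cdot h\left(\alpha\lambda+\frac1n\right).$$
Here $c=c_0(1+S)^2\,n/(\alpha h)$ for an absolute constant $c_0$. For standard affinities one has $S=1$ and $\alpha h\geq n/100$, so that both the rate and the constant are universal.
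\end{thm}

\textit{Remarks.}
\begin{enumerate}
\item For arbitrary affinities, the rate and the constant are universal whenever $\alpha h\gtrsim n$ and $S\lesssim 1$. The first condition is part of the regime $\alpha h\sim n$ of \cite{LS} and is invoked in the proof there. The second holds whenever the $p_{ij}$ form a probability distribution.
\item In this regime, no normalization is needed if all clusters are treated at once, as in the earlier proofs. Suppose they all satisfy Assumption 2, and replace $\lambda$ by its maximum $\Lambda$ over the clusters. If $\alpha h\Lambda\geq 1$, the diameter bound already holds at time $0$. Otherwise $\alpha hS\leq 2n$, so $S\lesssim 1$.
\item The statement in \cite{LS} is written in terms of one index $i\in C$, while its proof uses the upper bound of Assumption 2 and the bound on $\sum_{j\notin C}p_{ij}$ at each point. We have made these quantifiers explicit. The examples in \S\ref{sec:examples} show that they are necessary, and that neither condition in Remark 1 can be dropped.
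\end{enumerate}

\section{Ingredients for the Proof: Averaging and Normalization}\label{sec:ingredients}

We abbreviate $\delta=\alpha h/(100n)$. If a point $i\in C$ felt only the attraction of its own cluster, it would move to
$$z_i=y_i+\alpha h\sum_{j\in C}p_{ij}w_{ij}(y_j-y_i).$$

\begin{lemma}[Averaging]\label{lem:avg}
If $D\leq 3$, then $\diam\{z_i:i\in C\}\leq(1-\delta)D$.
\end{lemma}

\begin{proof}
Write $z_i=\sum_{j\in C}a_{ij}y_j$, where $a_{ij}=\alpha hp_{ij}w_{ij}$ for $j\neq i$ and $a_{ii}$ makes the coefficients sum to $1$. For $j\in C\setminus\{i\}$, both $a_{ij}$ and $a_{ii}$ are at least $\alpha hp_{ij}/10\geq\delta/m$. Indeed, $w_{ij}\geq 1/10$, and Assumption 2 gives $a_{ii}\geq 1/10$ and $\alpha hp_{ij}\leq 1$. Hence
$$z_i-\frac{\delta}{m}\sum_{j\in C}y_j=\sum_{j\in C}\left(a_{ij}-\frac{\delta}{m}\right)y_j\ \in\ (1-\delta)\conv\{y_j:j\in C\}.$$
The vector subtracted on the left does not depend on $i$, and the set on the right has diameter $(1-\delta)D$.
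\end{proof}

The next lemma is all we need to know about the points outside $C$.

\begin{lemma}[Normalization]\label{lem:Z}
For all $t\geq 0$,
$$Z(t)\geq\frac{n(n-1)}{\left(2+100(1+S)\delta t\right)^2}.$$
\end{lemma}

\begin{proof}
Let $R=\frac1n\sum_i\|y_i\|$, so that $R(0)\leq 1/2$. By \eqref{eq:step}, \eqref{eq:half} and $\sum_{i\neq j}q_{ij}=1$, one step increases $R$ by at most $h(\alpha S+1)/(2n)\leq 50(1+S)\delta$. It remains to apply Jensen's inequality to the convex function $x^{-2}$:
\[
Z\geq\sum_{i\neq j}\frac{1}{(1+\|y_i\|+\|y_j\|)^{2}}\geq\frac{n(n-1)}{(1+2R)^2}.\qedhere
\]
\end{proof}

\section{Proof of the Main Result}\label{sec:proof}

We first estimate the effect of one step on the diameter and then argue by induction.

\begin{proof}
Let $F(u)=u/(1+\|u\|^2)^2$. This map is $1$-Lipschitz: at $\|u\|=r$ its Jacobian is symmetric with eigenvalues $(1+r^2)^{-2}$ and $(1-3r^2)(1+r^2)^{-3}$, both in $[-1,1]$. For $i\in C$, the iteration \eqref{eq:step} reads
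$$y_i(t+1)=z_i+\alpha h\sum_{j\notin C}p_{ij}w_{ij}(y_j-y_i)+\frac hZ\sum_{j=1}^nF(y_i-y_j).$$
The middle term has norm at most $\alpha h\lambda/2$ by \eqref{eq:half}. The last term differs by at most $hnD/Z$ between any two points of $C$. Thus, if $D(t)\leq 3$, Lemma \ref{lem:avg} gives
\begin{equation}\label{eq:main}
D(t+1)\leq(1-\delta)D(t)+\alpha h\lambda+\frac{hn}{Z(t)}D(t).
\end{equation}

Suppose that each step before time $t$ has multiplied the diameter by at most $1-\delta/2$, which is vacuous for $t=0$. Then $D(t)\leq 0.03\,e^{-\delta t/2}$. Since $2+100(1+S)\delta t\leq 400(1+S)e^{\delta t/4}$, Lemma \ref{lem:Z} yields
$$\frac{hn}{Z(t)}D(t)\leq\frac{h}{n-1}\cdot 400^2(1+S)^2e^{\delta t/2}\cdot 0.03\,e^{-\delta t/2}\leq K\frac hn,\qquad\mbox{where}\quad K=10^4(1+S)^2.$$
Inserting this into \eqref{eq:main}, we obtain
$$D(t+1)\leq(1-\delta)D(t)+Kh\left(\alpha\lambda+\frac1n\right).$$
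The right-hand side is at most $(1-\delta/2)D(t)$ unless $D(t)\leq(2K/\delta)\,h(\alpha\lambda+1/n)$. This closes the induction, with $c=2K/\delta$.

Finally, standard affinities satisfy $S=1$ and $\sum_{i,j\in C}p_{ij}\leq m/n$. Summing the lower bound of Assumption 2 over $i\in C$ gives $m/100\leq\alpha hm/n$, that is, $\alpha h\geq n/100$.
\end{proof}

\textit{Remarks.} The argument works in any embedding dimension if the points start within distance $0.015$ of the origin. It also covers the weaker notion of a cluster considered in \cite{LS,AHK}, where for each $i\in C$ Assumption 1 is required for only $(1/2+\eta)m$ indices $j$. Any two rows of $(a_{ij})$ then share at least $2\eta m$ columns with entries at least $\delta/m$. Subtracting this common part from the two rows proves Lemma \ref{lem:avg} with the factor $1-2\eta\delta$, and the induction goes through with a rate and a constant that also depend on $\eta$.

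\section{Constants and Examples}\label{sec:complements}

\subsection{All clusters at once} The proof gives $c_0=2\cdot 10^6$, a large value, because it allows the other clusters to fly apart. In the setting of the earlier proofs, Lemma \ref{lem:avg} alone is enough and the constant is small. The reason is that the whole embedding grows by no more than $C$ shrinks.

\begin{prop}
Suppose, in addition, that the data are partitioned into clusters, one of which is $C$, and that all of them satisfy the upper bound of Assumption 2. Let $\Lambda$ be the maximum of $\lambda$ over the clusters. Then the Theorem holds with $\Lambda$ in place of $\lambda$ and $c=25n/(\alpha h)$, whatever the value of $S$.
\end{prop}

\begin{proof}
Let $\varepsilon=h(\alpha\Lambda+1/n)$ and $\Delta=\diam\{y_1,\dots,y_n\}$. Define $z_i$ for every $i$ using the cluster of $i$; it is a convex combination of the $y_j$. If $\Delta\leq 0.06$, then all $w_{ij}\geq 0.99$, so $\sum_{j\neq i}q_{ij}\leq 1/(0.99n)$ and $\|y_i(t+1)-z_i\|\leq 0.06\,\varepsilon/0.99\leq\varepsilon/16$. Therefore
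$$\Delta(t+1)\leq\Delta+\frac\varepsilon8\qquad\mbox{and}\qquad D(t+1)\leq(1-\delta)D+\frac\varepsilon8.$$
While $D>c\varepsilon=\varepsilon/(4\delta)$, it follows that $D(t+1)\leq(1-\delta/2)D$ and that $\Delta+D$ does not increase. Since $\Delta(0)+D(0)\leq 0.06$, the condition $\Delta\leq 0.06$ persists.
\end{proof}

If $\alpha h\leq n$, the bound $w_{ij}\geq 0.99$ allows us to take $\delta=\alpha h/(11n)$ in Lemma \ref{lem:avg} and in this proof. For the choice $\alpha h=n/10$ recommended in \cite{LS}, the result is $c<28$.

\subsection{Examples}\label{sec:examples} We now justify Remark 3 of \S\ref{sec:main}. Each example removes one condition. It shows that even the weaker conclusion $D(t)\leq A\rho^tD(0)$, up to the stopping time, then fails for any universal $A$, $c$ and $\rho<1$. The points lie on a line, the affinities are symmetric, and unspecified affinities vanish. In the first three examples we let $h\to0$ with $\alpha h$ fixed, so that the repulsion and the term $h/n$ are negligible over any fixed number of steps.

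\begin{enumerate}
\item \textit{The maximum in $\lambda$.} Let $n=3$, $C=\{1,2\}$, $p_{12}=p_{23}=1/4$ and $\alpha h=2$. Start the points at $0$, $r$ and $0.01$, with $r>0$ small. The first point has no affinity outside $C$, yet $D(0)=r$ and $D(1)\geq 0.004$.

\item \textit{Assumption 2 at every point.} Let $m=n$ be large and $\alpha h=n/10$. Put $p_{1j}=1/(4n)$ and $p_{ij}=1/(2n^2)$ for distinct $i,j>1$. Assumption 2 fails only for $i=1$. If this point starts at $0.01$ and all others at $0$, then $D(1)$ is of order $n$.

\item \textit{The condition $\alpha h\gtrsim n$.} Let $n$ be large, $C=\{1,2,3,4\}$ and $\alpha h=1$. Put $p_{12}=p_{34}=1/8$, and let the other affinities within $C$ equal $1/(40n)$. The assumptions hold, with $S\leq1$ and $\lambda=0$. If initially $y_1=y_2\neq y_3=y_4$, each step multiplies $D$ by at least $1-1/(10n)$.

\item \textit{The condition $S\lesssim1$.} Let $n$ be large and even, $C=\{1,2\}$, $p_{12}=1/(20n)$, $\alpha=n$, $h=1$ and $1/n\ll D(0)\ll1$. Give the other points mutual affinities $L$ and distinct initial positions, symmetric about $0$, and let $L\to\infty$. The first step multiplies $D$ by at least $1/2$. Since $u/(1+u^2)$ is odd and strictly increasing on $[-1,1]$, it also sends the other points to distances of order $L$ from each other and from $C$. For any fixed number of further steps their displacements are bounded as $L\to\infty$, so $Z-2w_{12}\to0$. In the limit, each of these steps multiplies $D$ by $1+0.9\,w_{12}$. The diameter thus grows to order $1$, although $\lambda=0$.
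\end{enumerate}

\end{document}
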